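# How Much Must Scientists Care to Volunteer Out of the Peer Review Crisis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Submissions are outgrowing the supply of reviewers, and one hope is that scientists who value a good literature will hold back their weaker papers. Tang, Handfield and García showed that such concern supports a voluntary pre-review lottery, but found that it must grow in proportion to the number of submissions $N$. We determine how much concern the best scheme without money requires. We assume independent uniform qualities known to their authors, Gaussian reviews whose noise is a power of load, a fixed acceptance rate, fixed prestige, and a venue that can commit to its rules. Each scheme is judged by its best equilibrium.

One explicit index of concern and review capacity decides the outcome. When it is small, no scheme does much better than publishing at random. When it is large, some scheme does nearly as well as perfect review. Concern growing faster than $\sqrt N$ suffices with no review at all, while at fixed total capacity, concern growing more slowly achieves nothing in the limit. Spot checks lower the requirement if the noise elasticity exceeds $1/2$ and capacity grows fast enough. If each scientist follows $d$ submissions and each submission has $d$ followers, then $d$ replaces $N$ and the size of the venue drops out of the index.

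## 1 Introduction

Large scientific venues struggle to evaluate what they receive. Independent committees often disagree about the same paper [2], and noisy decisions attract speculative submissions that add to the load [3, 4]. Authors hold much of the information that reviewers are asked to recover, but they have little reason to volunteer bad news.

Tang, Handfield and García [1] point to one reason they might: scientists also read the literature, and want it to be good. In their model this *epistemic concern* leads the authors of weak papers to accept a risk of random rejection, which improves the review of the rest. The effect fades with scale. In their continuous approximation, the revised version of [1] finds that participation requires concern to grow at least linearly in $N$. They ask how much voluntary cooperation could achieve, and suggest that large venues may need to divide into smaller communities.

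The failure of one lottery cannot settle these questions, because a different institution might use the same motives better. We therefore optimise over all schemes without money. A venue may ask authors anything, distribute reviewing unequally, commission further reviews after seeing earlier ones, and let any decision depend on anything it has observed.

Two lines of theory are close to this problem. The first shows that average individual influence on a collective outcome is at most of order $1/\sqrt N$ [5–7]. Xi and Xie [8] derive a corresponding square-root threshold for financing a public good. The second studies allocation without money when claims can be checked at a cost [9], in limited numbers [10], or with noise [11]. Related work treats truthful self-grading with few audits [12] and the use of positive externalities in place of transfers [13]. We borrow the square-root principle from the first line. We also borrow group penalties from Holmström [14], and rare inspections backed by large penalties from Becker [15]. To our knowledge, the joint threshold in concern and review capacity is new, as is its independence of venue size.

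We first set out the model (Section 2) and state the threshold (Section 3). We then describe two schemes that attain it (Section 4) and apply it to growth in submissions (Section 5). Full proofs are in the supplementary material.

## 2 Scale, attention and concern

A venue receives one paper from each of $N$ scientists and publishes exactly $K=\alpha N$, where $0<\alpha\le 1/2$. The qualities $q_i$ are independent and uniform on $[0,1]$, and each is known only to its author. Write $x_i=1$ if paper $i$ is published and $x_i=0$ otherwise. Published quality is $\bar q=K^{-1}\sum_i q_ix_i$. Its expectation is $1/2$ under random selection, and under perfect selection it is
$$Q^*=1-\frac{K+1}{2(N+1)}\le 1-\frac\alpha2 .$$

Reviewing uses attention. A paper given attention $a$ receives a Gaussian score with mean $q_i$ and standard deviation $a^{-\beta}$, where $\beta>0$ is the *noise elasticity*. Expected total attention may not exceed $\rho N$. If a fraction $\bar w$ of the papers shares this capacity equally, the noise is $\sigma\bar w^{\beta}$ with $\sigma=\rho^{-\beta}$. This is the noise law of [1], except that we do not truncate scores to $[0,1]$.

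Scientist $i$ follows a set $B_i$ of $d$ submissions, and every submission has $d$ followers. This reading network is commonly known and otherwise arbitrary. Her payoff is
$$U_i=b\,\pi x_i+s\,\bar q_i-c\,q_i(1-x_i),\qquad \bar q_i=\frac1{\alpha d}\sum_{j\in B_i}q_jx_j. \tag{1}$$
Here $b>0$ is the benefit of publication, $c\ge0$ scales the cost of rejection, and $s$ is epistemic concern. We take $0\le s\le d$, which includes linear growth.

The factor $\pi$ is the prestige of the venue. It is either *fixed* ($\pi=1$) or *realised* ($\pi=\bar q$). With $d=N$ and realised prestige, (1) is the payoff of the finite game in [1].

A *scheme* specifies the messages authors may send, and how reviews and decisions follow from them. The venue commits to it in advance. Authors choose their messages freely, and no fees are charged. Let $Q$ be the supremum of $\mathbb E\bar q$ over all schemes and all their Bayesian Nash equilibria that respect the capacity.

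## 3 The best voluntary scheme

Define
$$\Gamma=\rho+\frac{s}{\sqrt d}+g,\qquad 
g=\begin{cases}\rho\, d\,(s/d)^{1/\beta},&\beta<1,\\[2pt] \rho\, s/\log_2(2d/s),&\beta=1,\\[2pt] \rho\, s,&\beta>1,\end{cases} \tag{2}$$
with $g=0$ when $s=0$.

**Theorem 1** (Threshold for volunteering). *In the model of Section 2, let $\kappa=\beta/(4\beta+2)$. There is a constant $C$, depending only on $\alpha,\beta,b,c$, such that with fixed prestige*
$$Q^*-C\,\Gamma^{-\kappa}\;\le\; Q\;\le\;\tfrac12+C\,\Gamma^{\kappa}. \tag{3}$$
*With realised prestige the lower bound is unchanged, and the upper bound becomes*
$$Q\le\tfrac12+\frac{c}{3b}+C\left(\Gamma^\kappa+N^{-1}\right).$$

With fixed prestige, every equilibrium of every scheme therefore does asymptotically no better than random selection as $\Gamma\to0$. As $\Gamma\to\infty$, perfect selection can be approached. With realised prestige and the values used in [1] ($b=1$, $c=0.1$, $\alpha=0.1$), quality in a large venue is below $0.534$ in the first limit and tends to $0.95$ in the second.

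The three terms of $\Gamma$ correspond to three institutions. A venue can review everything ($\rho$), count volunteers ($s/\sqrt d$), or spot-check what authors say about their papers ($g$). The upper bound shows that when all three terms are small, no other institution can take their place.

That bound comes from authors who imitate a slightly better paper. If $\rho$ is small, review rarely changes the fate of the imitator's own paper. The venue can still threaten the literature she reads. But each publication decision is shared by $d$ followers, and it cannot respond strongly to all of them. Lemma 2 limits their combined influence under any adaptive review policy.

## 4 Two ways to volunteer

Both schemes use the same sanction. To *blind* a paper is to ignore what is known about it and shortlist it with probability $\alpha$. Blinding makes the literature worse for the paper's followers.

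**Counting volunteers.** Each author either competes or stands aside, and competitors are shortlisted. With a small probability, a paper is blinded if too many of its followers compete. An author tips each such count with probability of order $1/\sqrt d$. If the rule is enforced with probability $p$, competing therefore costs her about $ps/\sqrt d$. This cost works like a submission fee, and $p$ of order $\sqrt d/s$ is enough to make only the top fraction $\alpha$ compete. The loss in quality is $O(\sqrt d/s)$, and no paper is reviewed (Proposition 2).

**Spot checks.** Each author rates her own paper, and a low rating amounts to standing aside. The venue checks a few ratings. If a rating fails its check, every paper that its author follows is blinded.

Checks come at many levels of precision. Detecting an exaggeration of size $h$ takes attention of order $h^{-1/\beta}$. Such an exaggeration gains only $O(h)$, so it needs to be caught only with probability of order $h/s$. For a fixed target quality, the attention used per submission is thus of order
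$$\frac1s\sum_h h^{1-1/\beta},$$
where $h$ doubles from about $s/d$ up to $1$. The finest checks dominate this sum when $\beta<1$, and the coarsest dominate when $\beta>1$. All levels contribute equally when $\beta=1$. These are the three cases in (2) (Proposition 3).

## 5 Growth in submissions

Suppose that everyone follows the whole venue ($d=N$) and that prestige is fixed. Table 1 applies Theorem 1 to two ways in which a venue can grow.

| Noise elasticity | Fixed total capacity $\rho N$ | Fixed baseline noise $\sigma$ |
|---|---|---|
| $\beta\le 1/2$ | $\sqrt N$ | $\sqrt N$ |
| $1/2<\beta<1$ | $\sqrt N$ | $N^{1-\beta}$ |
| $\beta=1$ | $\sqrt N$ | $\log N$ |
| $\beta>1$ | $\sqrt N$ | $1$ |

Table 1: **The concern required grows more slowly than the venue.** Each entry is a rate $s^*$. If $s/s^*\to\infty$, then $Q\to1-\alpha/2$. If $s/s^*\to0$, then $Q\to1/2$ at fixed total capacity, and $\limsup Q\le 1/2+C\rho^\kappa$ at fixed baseline noise. The last bound is informative when baseline noise is high.

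The last row includes the illustrative value $\beta=8$ of [1]. At fixed baseline noise, their lottery eventually loses all its participants for every fixed $s$. By contrast, for each $\varepsilon>0$, one sufficiently large fixed $s$ brings the best scheme within $\varepsilon$ of perfect selection at every large $N$.

Cheaper production of manuscripts may leave capacity growing, but more slowly than submissions. Let total capacity be $N^u$ and concern be $N^v$, with $0\le u,v<1$. Then $Q\to1-\alpha/2$ if
$$v>\tfrac12\qquad\text{or}\qquad v+u\min\{\beta,1\}>1,$$
and $Q\to1/2$ if both inequalities are strictly reversed. For $\beta\le1/2$ the second condition implies the first, so sublinear capacity does not reduce the concern required. For $\beta>1/2$, capacity and concern can succeed together when each would fail alone.

## 6 Discussion

In this model, scientists can volunteer out of the crisis with far less concern than the lottery demands. There is still a limit. If prestige is fixed, concern is bounded, $d\to\infty$ and $\rho\to0$, no scheme keeps any advantage over random selection.

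The result clarifies the suggestion, made in [1] following Ostrom [16], that large venues should split into tracks. If scientists still care equally about the whole venue, and prestige is unchanged, a division into tracks is one more scheme and obeys the same ceiling. If they care about $d$ papers each, the index does not involve $N$, even when reading lists overlap so much that no natural tracks exist. What matters is the number of papers over which a scientist's concern is spread.

Commitment is essential, since an editor would prefer not to blind papers when the time comes. Take $d=N$, fixed prestige and one round of review under a hard budget. If the editor always acts in the venue's immediate interest, expected quality tends to $1/2$ whenever $s/N\to0$ and $\rho\to0$ (Proposition 4). Without commitment, the linear requirement returns.

The theorem has limits. It describes the best equilibrium, and our schemes may also have poor ones. Its constants are large, and it does not determine $Q$ when $\Gamma$ is of order one. The counting scheme relies on a known quality distribution, and the spot checks rely on authors knowing their own quality precisely. The threshold when both are uncertain remains open.

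## Materials and Methods

All results concern the finite game, with no continuum approximation. Section S1 completes the model, S2 proves the upper bounds, S3 constructs the schemes, and S4 treats an editor without commitment. We use three standard results.

- **Burkholder–Davis–Gundy inequality** [17, Ch. IV]. A continuous local martingale $M$ starting at zero satisfies $\mathbb E\sup|M|\le C\,\mathbb E\langle M\rangle_\infty^{1/2}$, with $C$ absolute.
- **Poincaré–Miranda theorem** [18]. A continuous map $\Delta:[-1,1]^N\to\mathbb R^N$ has a zero if, for every $i$, $\Delta_i\ge0$ on the face $\eta_i=-1$ and $\Delta_i\le0$ on the face $\eta_i=1$.
- **Existence of equilibrium** [19]. A game with finitely many players and actions, independent types in $[0,1]$, and bounded measurable payoffs has a mixed Bayesian Nash equilibrium.

## References

[1] T. Tang, T. Handfield and J. García. Can we volunteer out of the peer review crisis? arXiv:2604.27900, 2026.

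[2] A. Beygelzimer, Y. Dauphin, P. Liang and J. Wortman Vaughan. Has the machine learning review process become more arbitrary as the field has grown? The NeurIPS 2021 consistency experiment. arXiv:2306.03262, 2023.

[3] J. Adda and M. Ottaviani. Grantmaking, grading on a curve, and the paradox of relative evaluation in nonmarkets. *Quarterly Journal of Economics*, 139:1255–1319, 2024.

[4] C. Bergstrom and K. Gross. Screening, sorting, and the feedback cycles that imperil peer review. *PLOS Biology*, 24:e3003650, 2026.

[5] G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57:351–367, 1990.

[6] D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *Journal of Economic Theory*, 79:46–71, 1998.

[7] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92:318–342, 2000.

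[8] J. Xi and H. Xie. Strength in numbers: Robust mechanisms for public goods with many agents. arXiv:2101.02423, 2021.

[9] E. Ben-Porath, E. Dekel and B. Lipman. Optimal allocation with costly verification. *American Economic Review*, 104:3779–3813, 2014.

[10] A. Erlanson and A. Kleiner. Optimal allocations with capacity constrained verification. arXiv:2409.02031, 2024.

[11] N. Khalfan. Optimal allocation with noisy inspection. Working paper.

[12] R. Meir, J. Wagner and O. Ben-Porat. Truthful reporting of competence with minimal verification. *AAMAS*, 2026. arXiv:2602.14076.

[13] D. Bhaskar and E. Sadler. Resource allocation with positive externalities. Working paper.

[14] B. Holmström. Moral hazard in teams. *Bell Journal of Economics*, 13:324–340, 1982.

[15] G. Becker. Crime and punishment: An economic approach. *Journal of Political Economy*, 76:169–217, 1968.

[16] E. Ostrom. *Governing the Commons*. Cambridge University Press, 1990.

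[17] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Third edition, Springer, 1999.

[18] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104:545–550, 1997.

[19] P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10:619–632, 1985.

# Supplementary material

## S1 The model in full

### S1.1 Schemes and equilibria

Authors simultaneously send messages from standard Borel spaces, randomising independently if they wish. A message may be a complete plan for answering later questions, so dialogue with the venue is included.

The venue then makes a bounded number of review requests. Each may depend on the messages, a random seed and earlier scores. A request names a paper $i$ and a precision $t>0$, and returns a fresh $\mathcal N(q_i,1/t)$ score. If the precisions requested for paper $i$ sum to $T_i$, the paper uses attention $a_i=T_i^{1/(2\beta)}$. This is the cost of a single score of precision $T_i$. Finally the venue publishes $K$ papers.

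In an equilibrium, each author best responds at almost every quality. The capacity constraint is $\mathbb E\sum_i a_i\le\rho N$ under equilibrium play.

### S1.2 Notation

Constants $C$ depend only on $\alpha,\beta,b,c$ and may change between lines. We write $\operatorname{avg}_i$ for $N^{-1}\sum_i$, and $F_j$ for the set of followers of paper $j$. Put $I_j=\mathbf 1\{q_j\ge1-\alpha\}$ and $V=b+c+1/\alpha$.

Adding $cq_i$ to (1) does not affect incentives, so we use the payoff
$$\tilde U_i=P_i+s\bar q_i,\qquad P_i=(b\pi+cq_i)x_i\in[0,b+c].$$
With the decisions and the other qualities fixed, $\tilde U_i$ is affine in $q_i$ with slope $\gamma_ix_i$. Under fixed prestige,
$$\gamma_i=c+\frac{s}{\alpha d}\mathbf 1\{i\in B_i\}.$$
Under realised prestige, $\gamma_i$ is larger by $b/K$.

For $s>0$ put $m=d/s\ge1$. Then $g=\rho d/\Psi(m)$, where $\Psi(m)$ equals $m^{1/\beta}$, $m\log_2(2m)$ or $m$ according as $\beta<1$, $\beta=1$ or $\beta>1$. For $\lambda\ge1$,
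$$\Psi(m)\ge m,\qquad \Psi(\lambda m)\le\lambda^{2+1/\beta}\,\Psi(m). \tag{S1}$$

### S1.3 Filling the slots

Our schemes produce a shortlist $z\in\{0,1\}^N$. The venue puts shortlisted papers first, breaks ties by an independent uniformly random order, and publishes the first $K$.

**Lemma 1** (Shortlists).

(a) *With everything else fixed, changing $z_i$ changes $\tilde U_i$ by at most $V$.*

(b) *Given the other entries, raising $z_j$ from $0$ to $1$ raises the probability that $j$ is published by at least $\alpha$.*

(c) $\Pr(x_j\ne z_j\mid z)\le |\sum_l z_l-K|/(\alpha N)$.

*Proof.* (a) The published set is unchanged, or $i$ is exchanged with one other paper. Thus $P_i$ changes by at most $b+c$, and $s\bar q_i$ by at most $s/(\alpha d)\le1/\alpha$.

(b) Suppose $n$ other papers are shortlisted. If $n\ge K$, the probability rises from $0$ to $K/(n+1)\ge\alpha$. Otherwise it rises from $(K-n)/(N-n)\le\alpha$ to $1$, and $1-\alpha\ge\alpha$.

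(c) Let $n=\sum_l z_l$. If $n>K$, each shortlisted paper is dropped with probability $(n-K)/n$. If $n<K$, each unlisted paper is added with probability $(K-n)/(N-n)$. Both denominators are at least $\alpha N$. ∎

## S2 The ceiling on every scheme

Fix a scheme, an equilibrium respecting the capacity, and $h\in(0,1]$. Let $\Lambda_i$ be the likelihood ratio of the review history when $q_i$ is lowered by $h$ and all messages are held fixed. Put
$$Z_i=\min\{h^2a_i^{2\beta},1\},\qquad D=\operatorname{avg}_i\mathbb EZ_i .$$
All expectations in this section are under equilibrium play.

### S2.1 One decision cannot respond to many authors

**Lemma 2** (Influence under adaptive review). *Let $S$ be a set of authors, $\omega:[0,1]\to[0,1]$ a measurable function, and $Y$ a random variable with $|Y|\le1$. Then*
$$\Big|\mathbb E\Big[Y\sum_{i\in S}\omega(q_i)(\Lambda_i-1)\Big]\Big|\le C\,\mathbb E\Big(\sum_{i\in S}Z_i\Big)^{1/2}+20\sum_{i\in S}\mathbb EZ_i .$$

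*Proof.* Put the qualities, messages and seed in the initial $\sigma$-field, and take an independent Brownian motion $W$. Run the requests consecutively. A request $(i,t)$ occupies a time interval of length $t$ and returns $q_i+\Delta W/t$, where $\Delta W$ is the increment over that interval. This reproduces the law of the reviews.

Let $W_i$ accumulate the increments of $W$ while paper $i$ is under review. These continuous local martingales have zero mutual covariation, and $\langle W_i\rangle_\infty=T_i$. Multiplying the Gaussian likelihood ratios of the scores shows that $\Lambda_i$ is the terminal value of
$$\Lambda_i(u)=\exp\left(-hW_i(u)-\tfrac12h^2\langle W_i\rangle_u\right).$$

Let $\nu_i$ be the first time that $\Lambda_i(u)=2$ or $h^2\langle W_i\rangle_u=1$, and set $M_i(u)=\Lambda_i(u\wedge\nu_i)-1$. The $M_i$ are bounded martingales with zero mutual covariation, and $\langle M_i\rangle_\infty\le4Z_i$. The Burkholder–Davis–Gundy inequality gives
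$$\mathbb E\Big|\sum_{i\in S}\omega(q_i)M_i(\infty)\Big|\le C\,\mathbb E\Big(\sum_{i\in S}Z_i\Big)^{1/2}.$$

If $\nu_i<\infty$, then $Z_i=1$ or $M_i(\infty)=1$. Hence
$$\Pr(\nu_i<\infty)\le\mathbb EZ_i+\mathbb EM_i(\infty)^2\le5\,\mathbb EZ_i.$$
Since $\Lambda_i(\cdot)$ is a nonnegative supermartingale,
$$\mathbb E|\Lambda_i-1-M_i(\infty)|\le2\,\mathbb E[\Lambda_i(\nu_i);\nu_i<\infty]\le20\,\mathbb EZ_i.$$
The triangle inequality completes the proof. ∎

### S2.2 Imitation limits published quality

**Lemma 3** (Incentive bound). *With fixed prestige, $\mathbb E\bar q\le\frac12+C\,\mathcal E(h)$, where*
$$\mathcal E(h)=h+\frac s{\sqrt d}+\frac1h\operatorname{avg}_i\mathbb E\sqrt{Z_i}+\frac sh\left(D+\sqrt{D/d}\right). \tag{S2}$$
*With realised prestige, $\mathbb E\bar q\le\frac12+\frac c{3b}+C(\mathcal E(h)+1/N)$.*

*Proof.* Let $u_i(q)=\mathbb E[\tilde U_i\mid q_i=q]$. An author of quality $q-h$ can use the message distribution of quality $q$. So for almost every $q\in[h,1]$,
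$$u_i(q-h)\ge\mathbb E[\Lambda_i(\tilde U_i-h\gamma_ix_i)\mid q_i=q].$$

Let $\omega:\mathbb R\to[0,1]$ be $C$-Lipschitz and vanish outside $[h,1]$. Put $\chi(q)=(\omega(q)-\omega(q+h))/h$, so that $|\chi|\le C$ and $\int_0^1\chi=0$. Subtract both sides of the inequality from $u_i(q)$, multiply by $\omega(q)/h$, and integrate. This gives
$$\mathbb E[\chi(q_i)\tilde U_i-\gamma_i\omega(q_i)x_i]\le\frac1h\,\mathbb E[\omega(q_i)(1-\Lambda_i)(P_i-h\gamma_ix_i+s\bar q_i)]. \tag{S3}$$
We average (S3) over $i$ and bound the two sides.

*Right side.* The variable $P_i-h\gamma_ix_i$ is bounded by $C$. By Lemma 2 with $S=\{i\}$, and since $Z_i\le\sqrt{Z_i}$, it contributes at most $Ch^{-1}\operatorname{avg}_i\mathbb E\sqrt{Z_i}$. The term $s\bar q_i$ contributes
$$\frac{s}{\alpha dh}\operatorname{avg}_j\mathbb E\Big[q_jx_j\sum_{i\in F_j}\omega(q_i)(1-\Lambda_i)\Big]\le\frac{Cs}{dh}\left(\sqrt{dD}+dD\right).$$
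Here we used Lemma 2 with $S=F_j$, Jensen's inequality, and $\operatorname{avg}_j\sum_{i\in F_j}\mathbb EZ_i=dD$.

*Left side.* The $\chi(q_i)$ are independent, bounded and centred. Therefore
$$\big|\operatorname{avg}_i\mathbb E[\chi(q_i)s\bar q_i]\big|\le\frac s{\alpha d}\operatorname{avg}_j\mathbb E\Big|\sum_{i\in F_j}\chi(q_i)\Big|\le\frac{Cs}{\sqrt d}.$$
Replacing $\gamma_i$ by $c$ costs at most $Cs/d$, and a further $C/N$ under realised prestige. We obtain
$$\operatorname{avg}_i\mathbb E\big[x_i\{\chi(q_i)(b\pi+cq_i)-c\,\omega(q_i)\}\big]\le C\,\mathcal E(h), \tag{S4}$$
with $C/N$ added on the right under realised prestige.

*Choice of weight.* Let $\varphi(q)=(q-h)(1-q)/2$ on $[h,1]$ and zero elsewhere. The quotient $(\varphi(q)-\varphi(q+h))/h$ is at most $1/2$ in absolute value, and it equals $q-1/2$ for $h\le q\le1-h$. Note also that $\operatorname{avg}_ix_i(q_i-1/2)=\alpha(\bar q-1/2)$.

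For fixed prestige, take $\omega(q)=b\varphi(q)/(b+c(q-h))$ on $[h,1]$. The expression in braces in (S4) is then exactly $b(\varphi(q_i)-\varphi(q_i+h))/h$. So the left side is at least $b\alpha(\mathbb E\bar q-1/2)-Ch$, which proves the first claim.

For realised prestige, take $\omega=\varphi$, which is at most $q(1-q)/2$. The left side of (S4) is at least
$$b\alpha\,\mathbb E[\bar q(\bar q-\tfrac12)]+c\operatorname{avg}_i\mathbb E[x_i(\tfrac32q_i^2-q_i)]-Ch .$$
Now $\bar q(\bar q-\frac12)\ge\frac12(\bar q-\frac12)$ and $\frac32q^2-q\ge-\frac16$. So this is at least $\frac{b\alpha}2(\mathbb E\bar q-\frac12)-\frac{c\alpha}6-Ch$, which proves the second claim. ∎

### S2.3 Some size of imitation goes unchecked

**Proposition 1** (Ceiling). *If $\Gamma\le1$, then $\inf_h\mathcal E(h)\le C\,\Gamma^{\min\{\beta,1/2\}}$.*

*Proof.* The case $\Gamma=0$ follows by letting $h\to0$, so assume $\Gamma>0$. Write $J=(s/h)(D+\sqrt{D/d})$ for the last term of (S2). If $\beta\le1$, the third term is at most $\operatorname{avg}_i\mathbb Ea_i^\beta\le\rho^\beta$ for every $h$. If also $s=0$, let $h\to0$. When $s>0$, note that $1/m=s/d\le\Gamma$.

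*(i) $\beta\le1/2$.* Jensen's inequality gives $D\le h^2\rho^{2\beta}$. So $\limsup_{h\to0}J\le s\rho^\beta/\sqrt d\le\Gamma$.

*(ii) $1/2<\beta<1$.* Since $1/(2\beta)<1$, we have $Z_i\le h^{1/\beta}a_i$. Take $h=1/m$. Then $D\le g/d$ and $s/h=d$, so $J\le g+\sqrt g$.

*(iii) $\beta=1$.* Consider the values $h=2^l/m$ with $l\ge0$ and $h\le m^{-1/2}$. There are at least $\frac13\log_2(2m)$ of them. Summing two geometric series gives
$$\sum_h\frac{Z_i}{h}=\sum_h\min\{ha_i^2,1/h\}\le4a_i .$$
So one of these values has $sD/h\le12\rho s/\log_2(2m)=12g$. For this value $h\le\sqrt\Gamma$, and
$$\frac sh\sqrt{D/d}=\left(\frac{sD}h\cdot\frac1{hm}\right)^{1/2}\le\sqrt{12g}.$$

*(iv) $\beta>1$.* Here $Z_i\le\sqrt{Z_i}\le\min\{a_i^\beta,1\}\le a_i$. The last two terms of (S2) sum to at most $(\rho+\rho s+s\sqrt{\rho/d})/h\le\Gamma/h$. Take $h=\sqrt\Gamma$. ∎

Since $\kappa\le\min\{\beta,1/2\}$, Lemma 3 and Proposition 1 give both upper bounds of Theorem 1 when $\Gamma\le1$. For $\Gamma>1$ they are trivial.

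## S3 Schemes that reach the threshold

Everything in this section holds for both kinds of prestige. Each paper has its own independent Bernoulli$(\alpha)$ *blind coin*, which becomes its shortlist entry if the paper is blinded.

### S3.1 Counting volunteers replaces review

**Proposition 2** (Counting). *For $s>0$, some scheme with two messages and no reviews has an equilibrium with $\mathbb E\bar q\ge1-\alpha/2-C\sqrt d/s$.*

*Proof.* Put $p=192V\sqrt d/(\alpha^2s)$. The claim is trivial if $p>1$. So assume $p\le1$, which forces $d\ge2$.

Let $n_0$ be a mode of the Binomial$(d-1,\alpha)$ distribution. By Chebyshev's inequality, mass at least $3/4$ lies within $\sqrt d$ of the mean. That range contains at most $3\sqrt d$ integers, so $n_0$ has probability at least $1/(4\sqrt d)$.

*The scheme.* It has parameters $\eta\in[-1,1]^N$.

1. Author $i$ competes ($\theta_i=1$) or stands aside ($\theta_i=0$).
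2. Independent fair coins then label each author *counted* or *exposed*.
3. The venue draws a tally bit $\tau_i$ for each author. It equals $1$ with probability $\alpha+\eta_i\alpha(\theta_i-\alpha)$ if she is counted, and with probability $\alpha$ if she is exposed.
4. One further coin enforces the tally with probability $p$. In that event, each exposed paper $j$ with $\sum_{i\in F_j}\tau_i>n_0$ is blinded.
5. Every unblinded paper has $z_j=\theta_j$.

We find $\eta$ for which $\theta_i=I_i$ is an equilibrium. Fix $i$ and let the others play this way. Whatever $\eta$ is, their tally bits are independent Bernoulli$(\alpha)$ variables, independent of the labels.

*The cost of a tally bit.* Suppose $i$ is counted, and fix $q_i$ and $z_i$. Condition on the labels, the enforcement coin, the other tally bits and the messages of the other counted authors. The qualities of exposed papers remain independent and uniform. Their shortlist entries are thus independent Bernoulli$(\alpha)$ variables, whichever of them are blinded. In particular, the conditional law of $(z,x)$ does not depend on $\tau_i$.

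Given also $(z,x)$, a paper $j\ne i$ has mean quality $\frac12$ if it is blinded and $\frac12+\frac12(z_j-\alpha)$ otherwise. By Lemma 1(b), blinding an exposed paper $j$ therefore lowers the conditional mean of $q_jx_j$ by
$$\tfrac12\mathbb E[(z_j-\alpha)x_j]\ge\tfrac12\alpha(1-\alpha)\cdot\alpha\ge\alpha^2/4.$$
It leaves the corresponding means for the other papers unchanged.

Raising $\tau_i$ from $0$ to $1$ newly blinds $j\in B_i\setminus\{i\}$ exactly when $j$ is exposed, the tally is enforced, and the bits of its other followers sum to $n_0$. This has probability at least $p/(8\sqrt d)$. So the expectation of $s\bar q_i$ falls by at least
$$\frac s{\alpha d}\,(d-1)\,\frac p{8\sqrt d}\,\frac{\alpha^2}4\ge\frac{\alpha ps}{64\sqrt d}=\frac{3V}\alpha .$$
The expectation of $P_i$ changes by at most $V$. Hence her expected payoff falls by at least $2V/\alpha$.

*Making the marginal author indifferent.* Let $\Delta_i(\eta)$ be the gain from competing for author $i$ when $q_i=1-\alpha$. It is a polynomial in $\eta$. Competing acts through $z_i$, which is worth at most $V$ in absolute value by Lemma 1(a). When she is counted, which has probability $1/2$, it also changes $\Pr(\tau_i=1)$ by $\eta_i\alpha$.

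Thus $\Delta_i\le V-\frac\alpha2\cdot\frac{2V}\alpha=0$ when $\eta_i=1$, and likewise $\Delta_i\ge0$ when $\eta_i=-1$. The Poincaré–Miranda theorem gives an $\eta$ with $\Delta_i(\eta)=0$ for all $i$.

*The other qualities.* The scheme never reviews, so the gain from competing is affine in $q_i$. Its slope is $\gamma_i$ times the resulting increase in her publication probability. That increase is nonnegative, because $\tau_i$ does not affect the law of $x$ when she is counted, and her message affects only $z_i$ when she is exposed. So $\theta_i=I_i$ is a best response at every quality.

*Published quality.* When the tally is not enforced, $z=I$ and $\mathbb E\sum_j|x_j-I_j|=\mathbb E|\sum_jI_j-K|\le\sqrt N$. Also $\mathbb E[q_jI_j]=\alpha(1-\alpha/2)$. Hence
$$\mathbb E\bar q\ge1-\frac\alpha2-p-\frac1{\alpha\sqrt N}.$$
Since $s\le d\le N$, we have $1/\sqrt N\le\sqrt d/s$. ∎

### S3.2 Rare checks support accurate self-ratings

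**Proposition 3** (Spot checks). *There are $\delta_0>0$ and $C$, depending only on $\alpha,\beta,b,c$, with the following property. If $0<\delta\le\delta_0$, $s\ge\delta^{-2}$ and $g\ge C\delta^{-1/\kappa}$, then $Q\ge1-\alpha/2-C\delta$.*

*Proof.* Put
$$h_0=\frac{\delta^2}{128Vm},\qquad h_k=2^kh_0,\qquad p_k=\frac{2^k\delta}d,$$
for all $k\ge0$ with $h_k\le1$. For small $\delta_0$,
$$\sum_kp_k\le\frac{2\delta}{dh_0}=\frac{256V}{\delta s}\le256V\delta\le1 .$$

*The scheme.*

1. Author $i$ sends a rating $\theta_i$ from a finite grid in $[0,1]$ that has a point within $h_0/4$ of every quality.
2. Her provisional entry is $y_i=\mathbf 1\{\theta_i\ge1-\alpha+\xi_i\}$, where the $\xi_i$ are independent and uniform on $[-\delta,\delta]$.
3. Independently, each paper is assigned a check of level $k$ with probability $p_k$, and no check with the remaining probability.
4. A level-$k$ check has stages $l=1,\dots,2k+3$. Stage $l$ requests a score with standard deviation $h_k/(4l)$. The check ends as soon as a score is within $h_k/2$ of $\theta_i$. If no score is, the author is *flagged*.
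5. Papers with a flagged follower are blinded. Every other paper has $z_j=y_j$.

*Flag probabilities.* Let $e=|\theta_i-q_i|$, let $f(e)$ be the probability of a flag, and let $\Phi$ be the standard normal distribution function.

If $e\le h_k/4$, a level-$k$ check fails to clear the author at stage $l$ with probability at most $2\Phi(-l)<1/2$. So it flags her with probability at most $2^{-2k-3}$. If $e\ge h_k$, it flags her with probability at least $1-\sum_{l\ge1}\Phi(-2l)>1/2$. Summing over levels gives
$$f(e)\le\frac\delta{4d}\quad\text{if }e\le h_0/4,\qquad f(e)\le p_0+p_1+\frac\delta{4d}\le\frac{4\delta}d\quad\text{if }e<h_0. \tag{S5}$$
If $e\ge h_0$, choose $k$ with $h_k\le e<2h_k$. Then
$$f(e)-\frac\delta{4d}\ge\frac{p_k}2-\frac{p_0}4\ge\frac{p_k}4\ge\frac{\delta e}{8dh_0}. \tag{S6}$$
Call a rating *accurate* if $e<h_0$.

*The cost of a flag.* Suppose that all authors other than $i$ rate accurately. Fix $q_i$, $y_i$ and whether $i$ is flagged. These are independent of the other authors' qualities, ratings and checks.

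For $j\ne i$, let $I'_j$ be the blind coin of $j$ if $i$ is flagged and $j\in B_i$, and let $I'_j=I_j$ otherwise. These are independent Bernoulli$(\alpha)$ variables. We can have $z_j\ne I'_j$ only if $|q_j-(1-\alpha)|\le2\delta$ or a follower of $j$ other than $i$ is flagged. By (S5), this has probability at most $8\delta$.

Since $N\ge d\ge s\ge\delta^{-2}$,
$$\mathbb E\Big|\sum_jz_j-K\Big|\le1+\sqrt N+8\delta N\le10\delta N.$$
Lemma 1(c) now gives $\Pr(x_j\ne I'_j)\le C\delta$. Her own paper contributes at most $1/(\alpha d)\le C\delta$ to $\bar q_i$. So the mean of $\bar q_i$ is within $C\delta$ of $1-\alpha/2$ if she is not flagged, and within $C\delta$ of $1/2$ if she is. For small $\delta_0$, a flag therefore lowers her expected payoff by at least
$$s\left(\tfrac14-C\delta\right)-V\ge s/8 .$$

*Inaccurate ratings do not pay.* Compare a rating with error $e\ge h_0$ to the grid point nearest $q_i$. The two ratings differ by at most $2e$, so their probabilities of $y_i=1$ differ by at most $e/\delta$. Given her quality and rating, $y_i$ and her flag are independent. By Lemma 1(a), (S5) and (S6), the gain from the inaccurate rating is at most
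$$\frac{Ve}\delta-\frac s8\cdot\frac{\delta e}{8dh_0}=-\frac{Ve}\delta<0. \tag{S7}$$

*Equilibrium.* Modify the game by subtracting a constant from the payoff of any inaccurate rating, large enough that such ratings are strictly dominated. The modified game has an equilibrium by [19], and its ratings are almost surely accurate. By (S7), it is also an equilibrium of the original game. Repeating the estimate above without singling out an author gives $\Pr(x_j\ne I_j)\le C\delta$ for every $j$. Hence $\mathbb E\bar q\ge1-\alpha/2-C\delta$.

*Capacity.* A level-$k$ check that ends at stage $l$ uses attention at most $(16l^3/h_k^2)^{1/(2\beta)}$. For $k\le1$ there are at most five stages. For $k\ge2$ an accurate rating has $e\le h_k/4$, so stage $l$ is reached with probability at most $2^{1-l}$. In both cases the expected attention is at most $Ch_k^{-1/\beta}$. By (S1),
$$\mathbb Ea_i\le\frac{C}{dh_0}\sum_kh_k^{1-1/\beta}\le\frac Cd\,\Psi(1/h_0)\le C\,\delta^{-(4+2/\beta)}\,\frac{\Psi(m)}d .$$
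Since $4+2/\beta=1/\kappa$, this is at most $\rho$ when $g\ge C\delta^{-1/\kappa}$. ∎

### S3.3 The lower bound in Theorem 1

By enlarging $C$, we may assume that $\Gamma$ exceeds any given constant.

If $s/\sqrt d\ge\Gamma/3$, Proposition 2 gives $Q\ge Q^*-C/\Gamma$.

If $\rho\ge\sqrt\Gamma/3$, give every paper attention $\rho$ and publish the $K$ highest scores. The loss in total quality is at most the sum of the absolute score errors. So $Q\ge Q^*-\rho^{-\beta}/\alpha\ge Q^*-C\Gamma^{-\beta/2}$.

Both bounds suffice, because $\kappa\le\min\{1,\beta/2\}$.

In the remaining case $g\ge\Gamma/3$. By (S1), $g\le\rho s$, so $s\ge\sqrt\Gamma$. Take $\delta=C'\Gamma^{-\kappa}$, with $C'\ge1$ large enough to meet the condition on $g$ in Proposition 3. For large $\Gamma$ we have $\delta\le\delta_0$. Since $\kappa<1/4$, we also have $\delta^{-2}\le\sqrt\Gamma\le s$. Proposition 3 gives $Q\ge Q^*-C\Gamma^{-\kappa}$. ∎

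## S4 An editor who cannot commit

Now let the editor be a player with payoff $\bar q$. After seeing the messages, she chooses an attention vector $a$ with $\sum_ja_j\le\rho N$. She observes one round of scores and then selects $K$ papers.

**Proposition 4** (No commitment). *With $d=N$ and fixed prestige, every equilibrium of this game satisfies*
$$\mathbb E\bar q\le\tfrac12+C\left(s/N+\rho^{\min\{\beta,1\}}\right)^{1/2}.$$

*Proof.* Fix author $i$. Given the messages, the qualities are independent. Let $H(a)$ be the expected sum of the $K$ largest posterior mean qualities among the other papers under attention vector $a$. Let $H^*$ be its supremum over feasible $a$. Neither the function $H$ nor $H^*$ depends on the message of $i$.

With optimal selection, the editor's expected total quality lies between $H(a)$ and $H(a)+1$. Her equilibrium choice therefore satisfies $H(a)\ge H^*-1$ almost surely. Whatever the score of paper $i$, she publishes the best $K-1$ or the best $K$ of the others by posterior mean. These posterior means remain correct when $i$ imitates another quality.

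So, under equilibrium play and under imitation alike, author $i$ expects total published quality between $\mathbb EH^*-2$ and $\mathbb EH^*+1$. Imitation thus changes the epistemic part of her payoff by at most $3s/K$.

Repeat the proof of Lemma 3 with $P_i$ in place of $\tilde U_i$, with $\gamma_i=c$, and with slack $3s/K$ in each incentive constraint. This gives
$$\mathbb E\bar q-\tfrac12\le C\left(h+\frac1h\operatorname{avg}_i\mathbb E\sqrt{Z_i}+\frac s{Nh}\right).$$
Finally, $\operatorname{avg}_i\mathbb E\sqrt{Z_i}\le\rho^{\min\{\beta,1\}}$. Take $h=(s/N+\rho^{\min\{\beta,1\}})^{1/2}$. If this exceeds $1$ the claim is trivial, and if it is zero let $h\to0$. ∎
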